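\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\Ra{\Rightarrow}
\def\N{\mathbb{N}}
\def\one{\mathbf{1}}
\def\unit{\mathbf{t}}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\cC{{\cal C}}
\def\cR{{\cal R}}
\def\cS{{\cal S}}
\def\eps{\mathrel{\varepsilon}}

\begin{document}
\title{Structural rules for which confluence implies cut elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In asymmetric deduction modulo, confluence stops implying cut
elimination when atomic propositions may be rewritten. The implication
comes back if contraction is removed. We determine which structural
rules can then be added without losing it again. For the classical
calculus with weakening and analytic sequent or hypersequent rules, the
answer is: only those that follow from weakening. With any other rule, a
confluent and terminating system of one rewrite rule proves a new
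proposition of pure propositional logic. This happens even with
structural rules for which every confluent system is consistent and has
the disjunction and witness properties. For the intuitionistic calculus
without weakening and analytic sequent rules, the implication holds
exactly when the premises that duplicate something are superfluous.
\end{abstract}

Dowek \cite{Dowek} has shown that a rewrite system on terms is confluent
exactly when cuts can be eliminated in asymmetric deduction modulo this
system. He ends by observing that, with rules rewriting atomic
propositions, confluence is no longer enough, even together with
termination \cite{DW03,DW00}. In this note we ask which logics are
exposed to this failure: {\em for which structural rules does confluence
imply cut elimination, for all rewrite systems?}

The two ends of the scale are known. Without contraction, reducing a cut
makes a proof smaller, whatever happens to the cut proposition. This is
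how Grishin \cite{Grishin} eliminates cuts in naive set theory, and the
argument applies to arbitrary fixed points and definitions
\cite{Girard92,SH}. At the other end, contracting $k+1$ copies of a
hypothesis into $k$ copies is enough for Curry's paradox
\cite{Curry,Moh}. Between them lie rules such as the {\em midpoint rule}
$$\frac{\Gamma,\Sigma,\Sigma \vdash \Delta \qquad \Gamma,\Pi,\Pi \vdash \Delta}
       {\Gamma,\Sigma,\Pi \vdash \Delta}$$
where each premise duplicates something, but nothing is duplicated on
average.

Earlier criteria for cut elimination either fix the logic and vary the
rewrite system \cite{DW03,BK}, or vary the structural rules in the absence
of rewriting \cite{Terui07,CGT,CST}. Logics with restricted structural
rules and with fixed points have mostly been studied for their
consistency. Terui \cite{Terui26} gives an account of that problem, and a
recent preprint \cite{Prelin} proves naive set theory inconsistent in
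{\L}ukasiewicz logic. Inconsistency results cannot settle our question: we
shall see that, with the midpoint rule, every confluent system is
consistent.

We prove the following.
\begin{itemize}
\item In the classical calculus with weakening, extended by any set of
analytic sequent or hypersequent rules, confluence implies cut elimination
only if all these rules follow from weakening (Proposition \ref{main}).
Otherwise, a single Curry sentence proves a proposition in which it does
not occur, and that the logic alone does not prove, even with cuts. In
particular, Grishin's theorem extends to no stronger calculus of this
family.
\item For sequent rules that duplicate nothing on average, confluence
still gives possibly infinite cut free derivations whose random branches
have finite expected length (Proposition \ref{fair}).
\item In the intuitionistic calculus without weakening, extended by
analytic sequent rules, confluence implies cut elimination if and only if
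each rule remains derivable once its duplicating premises are deleted
(Proposition \ref{linear}).
\end{itemize}

The counterexamples rest on one observation. If $P$ rewrites to
$P \Ra F$, then, in a proof of $P \vdash F$, we may assume $F$ in every
branch where $P$ has been duplicated. Thus a duplicating premise can be
closed by circular reasoning, provided the other premises are proved
outright. The work consists in extracting, from arbitrary structural
rules, a situation where this proves something new.

\section{Asymmetric deduction modulo with structural rules}

Propositions are those of a first-order language, with the connectors
$\Ra$, $\otimes$, $\wedge$, $\vee$, $\bot$, the unit $\unit$ of
$\otimes$, and the two quantifiers. We write $\neg A$ for $A \Ra \bot$
and $A^k$ for $A \otimes \dots \otimes A$ with $k$ factors.

A rewrite rule rewrites either a non variable term to a term, or an
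atomic proposition to a proposition, and introduces no free variable. We
write $\ra^*$ for reduction and $\equiv$ for conversion. If the system is
confluent, two convertible non atomic propositions have the same head
symbol and convertible immediate components.

Sequents are pairs of finite multisets. They are added componentwise, so
that for $u \in \N^n$ and a list of sequents $\vec s = (s_1,\dots,s_n)$ we
can form the sequent $u \cdot \vec s = u_1 s_1 + \dots + u_n s_n$. We
write $\one$ for the vector $(1,\dots,1)$, $\one_K$ for the characteristic
vector of a set $K$ of indices, and $|u|$ for $\sum_i u_i$. Vectors are
ordered componentwise.

Figure \ref{rules} gives the contraction free counterpart of the calculus
of \cite{Dowek}. When cuts are allowed, replacing a hypothesis
$A \otimes B$ by $A,B$, or conversely, does not affect provability. We
shall do so silently.

\begin{figure}[t]
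\small
$$\frac{}{A_1 \vdash A_2}~\mbox{Axiom, if $A_1 \ra^* A \la^* A_2$}
\qquad\qquad \frac{s}{s+s'}~\mbox{Weakening}$$
$$\frac{\Gamma \vdash C_1,\Delta \quad \Gamma',C_2 \vdash \Delta'}
{\Gamma,\Gamma' \vdash \Delta,\Delta'}~\mbox{Cut, if $C_1 \la^* C \ra^* C_2$}$$
$$\frac{}{\bot \vdash} \qquad \frac{}{\vdash \unit} \qquad
\frac{\Gamma \vdash \Delta}{\Gamma,\unit \vdash \Delta}$$
$$\frac{\Gamma \vdash A,\Delta \quad \Gamma',B \vdash \Delta'}
{\Gamma,\Gamma',A \Ra B \vdash \Delta,\Delta'} \qquad
\frac{\Gamma,A \vdash B,\Delta}{\Gamma \vdash A \Ra B,\Delta}$$
$$\frac{\Gamma,A,B \vdash \Delta}{\Gamma,A \otimes B \vdash \Delta} \qquad
\frac{\Gamma \vdash A,\Delta \quad \Gamma' \vdash B,\Delta'}
{\Gamma,\Gamma' \vdash A \otimes B,\Delta,\Delta'}$$
$$\frac{\Gamma,A_i \vdash \Delta}{\Gamma,A_1 \wedge A_2 \vdash \Delta} \qquad
\frac{\Gamma \vdash A,\Delta \quad \Gamma \vdash B,\Delta}
{\Gamma \vdash A \wedge B,\Delta}$$
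$$\frac{\Gamma,A \vdash \Delta \quad \Gamma,B \vdash \Delta}
{\Gamma,A \vee B \vdash \Delta} \qquad
\frac{\Gamma \vdash A_i,\Delta}{\Gamma \vdash A_1 \vee A_2,\Delta}$$
$$\frac{\Gamma,[t/x]A \vdash \Delta}{\Gamma,\forall x\,A \vdash \Delta} \quad
\frac{\Gamma \vdash A,\Delta}{\Gamma \vdash \forall x\,A,\Delta}\,{\dagger} \quad
\frac{\Gamma,A \vdash \Delta}{\Gamma,\exists x\,A \vdash \Delta}\,{\dagger} \quad
\frac{\Gamma \vdash [t/x]A,\Delta}{\Gamma \vdash \exists x\,A,\Delta}$$
\caption{In the conclusion of a logical rule, the principal proposition may
be any proposition that reduces to the displayed one. In the rules
$\dagger$, $x$ is not free in the conclusion.}
\label{rules}
\end{figure}

A {\em hypersequent} is a finite set of sequents, written
$s_1 \mid \dots \mid s_k$ and read disjunctively. Each rule of Figure
\ref{rules} may carry a side hypersequent $H$, shared by its premises and
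its conclusion, and we have the rule of external weakening, from $H$ to
$H \mid s$.

\begin{definition}[Structural rule]
A {\em structural rule} is given by an integer $m \geq 1$, a partition of
$\{1,\dots,m\}$ into non empty blocks $K_1,\dots,K_k$, and a finite non
empty set $\cA \subseteq \N^m$. Its instances are
$$\frac{H \mid a \cdot \vec s \qquad (a \in \cA)}
       {H \mid \one_{K_1} \cdot \vec s \mid \dots \mid \one_{K_k} \cdot \vec s}$$
where $s_1,\dots,s_m$ are arbitrary, possibly empty, sequents. It is a
{\em sequent rule} if $k=1$. It is {\em trivial} if $a \leq \one_{K_j}$
for some $a \in \cA$ and some $j$, so that its conclusion follows from one
premise by weakenings.
\end{definition}

These are the analytic rules of \cite{CGT}, in the multiple conclusion
form of \cite{CST}. Weakening, contraction and the midpoint rule are the
sequent rules $\{(1,0)\}$, $\{(1,2)\}$ and $\{(1,2,0),(1,0,2)\}$. The
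{\em communication rule}, from $s_1+s_2$ and $s_3+s_4$ to
$s_1+s_4 \mid s_3+s_2$, gives the fuzzy logic IMTL \cite{MOG}.

From now on, $\cS$ is a set of structural rules, possibly infinite, that is
added to the calculus. Cut is {\em redundant} modulo a rewrite system if
every sequent provable modulo this system has a cut free proof.

\begin{proposition}
\label{sequents}
If each rule of $\cS$ is a sequent rule or is trivial, then every provable
hypersequent has a component with a proof that contains only sequents and
uses no trivial rule of $\cS$.
\end{proposition}

\begin{proof}
By induction on the proof. External weakening is immediate. For the other
rules, if the component obtained for some premise lies in $H$, we keep it.
Otherwise we apply the same rule without $H$ or, for a trivial rule, a
weakening. \qed
\end{proof}

\section{Proof reduction}
\label{reduction}

We begin with what confluence does give. In this section the rewrite
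system is confluent and, as Proposition \ref{sequents} allows, proofs
contain only sequents.

\begin{proposition}
\label{conversion}
If $s$ has a proof, $\theta$ is a substitution, and $s'$ is obtained from
$\theta s$ by replacing propositions with convertible ones, then $s'$ has a
proof with the same tree of rule names.
\end{proposition}

\begin{proof}
By induction on the proof, sending eigenvariables to fresh variables. In an
axiom, the two new propositions are convertible, hence have a common
reduct. In a logical rule, the new principal proposition is convertible to
the instance of the displayed one. So it reduces to a proposition with the
same head symbol and convertible components, and the induction hypothesis
applies to the premises. The other cases are immediate. \qed
\end{proof}

\begin{definition}[Fair rule, weight]
A {\em fair distribution} for a sequent rule $\cA$ is a probability
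distribution $p$ on $\cA$ such that $\sum_a p_a\,a \leq \one$. The rule is
{\em fair} if it has one.

When all rules of $\cS$ are fair sequent rules, the {\em weight} of a proof
is computed from the weights of the proofs of its premises. It is
\begin{itemize}
\item $1$ for a rule without premises,
\item their sum for a cut,
\item $1$ plus their maximum for $\wedge$-right and $\vee$-left,
\item $1$ plus their sum for the other logical rules,
\item $1 + \max_p \sum_a p_a w_a$ for weakening and the rules of $\cS$,
where $w_a$ is the weight for the premise $a$ and $p$ ranges over the fair
distributions.
\end{itemize}
\end{definition}

Weights are real numbers, at least equal to $1$. Apart from the last
clause, this is the usual measure for contraction free calculi. I recall
the idea of following the lighter premise of a structural rule from talks
of Terui on fixed points in fuzzy logics. The midpoint rule is fair and
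contraction is not.

\begin{proposition}
\label{head}
Assume that all rules of $\cS$ are fair sequent rules. A sequent with a
proof of weight at most $w$ has a proof of weight at most $w$ whose last
rule is not a cut.
\end{proposition}

\begin{proof}
By induction on $\lfloor w \rfloor$. Suppose the proof is a cut between
$\pi_1$ and $\pi_2$, of weights $w_1$ and $w_2$. Both weights are at most
$w-1$, so we may assume that neither proof ends with a cut. We use
Proposition \ref{conversion}, which preserves weights, to convert
propositions and to rename or substitute variables.
\begin{itemize}
\item If one proof is an axiom, the other can be converted to a proof of
the conclusion. Its weight is at most $w-1$ and the induction hypothesis
applies.

\item Suppose one proof, say $\pi_1$, ends with a weakening or a rule of
$\cS$, and the cut proposition lies in $s_i$. In $s_i$, replace this
proposition by the rest of the conclusion of $\pi_2$. The premise $a$ of
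the new instance is proved from the old one by $a_i$ cuts with $\pi_2$. The
new proof ends with the structural rule and has weight
$$1 + \max_p \sum_a p_a (w_a + a_i w_2) \leq w_1 + w_2 .$$

\item If one proof ends with a logical rule in which the cut proposition is
not principal, we move the cut to the premise that contains it, or to both
premises for $\wedge$-right and $\vee$-left. The weight is unchanged and
the last rule is now logical.

\item Otherwise the cut proposition is principal on both sides. By
confluence, the two rules are the right and left rules of one symbol, which
cannot be $\bot$. We delete them and cut their premises against each other:
twice for $\Ra$ and $\otimes$, once for $\wedge$ and $\vee$, and once for a
quantifier, after substituting the witness for the eigenvariable. For
$\unit$ we keep the premise of the left rule. The weight is at most $w-2$
and the induction hypothesis applies. \qed
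\end{itemize}
\end{proof}

A first consequence is Grishin's theorem, in the form that we need.

\begin{corollary}
\label{grishin}
If all rules of $\cS$ are trivial, cut is redundant modulo every confluent
rewrite system.
\end{corollary}

\begin{proof}
By Proposition \ref{sequents} we may take $\cS$ empty. Apply Proposition
\ref{head} to a proof of weight $w$. The premises of the last rule have
proofs of weight at most $w-1$, and we conclude by induction on
$\lfloor w \rfloor$. \qed
\end{proof}

For a fair rule, the weight decreases only on average. Call {\em random
branch} of a derivation a path that starts at the root, chooses a premise
according to a fair distribution at each structural rule, and follows any
fixed choice of premise at each logical rule.

\begin{proposition}
\label{fair}
If all rules of $\cS$ are fair sequent rules then, modulo any confluent
rewrite system:
\begin{enumerate}
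\item a sequent with a proof of weight $w$ has a possibly infinite cut free
derivation whose random branches have expected length at most $w$;
\item the empty sequent is not provable;
\item if $\vdash A \vee B$ is provable, so is $\vdash A$ or $\vdash B$, and
if $\vdash \exists x\,A$ is provable, so is $\vdash [t/x]A$ for some $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Apply Proposition \ref{head} to the proof, then to the proofs of the
premises of its new last rule, and so on. At each step of a random branch,
the conditional expectation of the weight drops by at least $1$. As weights
are positive, the expected number of steps is at most $w$.

(2) A proof of the empty sequent that does not end with a cut ends with a
structural rule with empty premises. One of these has a proof lighter by at
least $1$. With Proposition \ref{head}, this gives an infinite descent.

(3) Suppose a proof of $\vdash C$ ends with a structural rule, with $C$ in
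$s_i$. By (2), $a_i \geq 1$ for every premise $a$. A fair distribution is
therefore supported by premises with $a_i=1$, and one of them gives a proof
of $\vdash C$ lighter by at least $1$. Alternating this step with
Proposition \ref{head}, we reach a proof that ends with a right logical
rule, and Proposition \ref{conversion} concludes. \qed
\end{proof}

We now show that the infinite derivations of (1) cannot in general be made
finite.

\section{Closed sets}

The effect of $\cS$ on $n$ given sequents can be described by subsets of
$\N^n$. We use these subsets both to build proofs and to build
countermodels.

\begin{definition}[Closed set]
A set $\cC \subseteq \N^n$ is {\em closed} if it is upward closed and, for
every rule of $\cS$ and all vectors $u^1,\dots,u^m \in \N^n$,
$$\mbox{if } \sum_i a_i u^i \in \cC \mbox{ for all } a \in \cA,
\mbox{ then } \sum_{i \in K_j} u^i \in \cC \mbox{ for some } j .$$
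A set $I \subseteq \N^n$ is {\em sufficient} if every closed set that
includes $I$ contains $\one$.
\end{definition}

\begin{proposition}
\label{sufficient}
Let $I$ be sufficient. Modulo any rewrite system, if $u \cdot \vec s$ is
provable for all $u \in I$, then $\one \cdot \vec s$ is provable.
\end{proposition}

\begin{proof}
Suppose it is not. Say that a hypersequent is {\em over} $U \subseteq \N^n$
if its components have the form $u \cdot \vec s$ with $u \in U$. As
hypersequents are finite, there is a maximal set $U$ containing $\one$ over
which no hypersequent is provable. Let $\cC$ be its complement. By
maximality, $u \in \cC$ if and only if $H \mid u \cdot \vec s$ is provable
for some possibly empty $H$ over $U$. Thus $\cC$ includes $I$ and, by
weakening, is upward closed.

Assume that $\sum_i a_i u^i \in \cC$ for all premises $a$ of a rule. By
external weakening, one $H$ serves for all of them. Apply the rule to the
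sequents $u^1 \cdot \vec s,\dots,u^m \cdot \vec s$. Its conclusion is
provable, hence not over $U$, so $\sum_{i \in K_j} u^i \in \cC$ for some
$j$. Therefore $\cC$ is closed, includes $I$ and omits $\one$, a
contradiction. \qed
\end{proof}

In the other direction, a closed set $\cC$ defines a phase model in the
sense of Girard \cite{Girard87}. For $U \subseteq \N^n$, let
$U^\perp = \{v \mid v + U \subseteq \cC\}$. Give each predicate symbol a
value of the form $U^{\perp\perp}$, ignore terms and quantifiers, and put
$$[\bot] = \cC \qquad [\unit] = \{0\}^{\perp\perp} \qquad
[A \otimes B] = ([A]+[B])^{\perp\perp}$$
$$[A \Ra B] = ([A]+[B]^\perp)^\perp \quad
[A \wedge B] = [A] \cap [B] \quad
[A \vee B] = ([A] \cup [B])^{\perp\perp} .$$
The value of a sequent $s = (\Gamma \vdash \Delta)$ is
$[s] = \sum_{A \in \Gamma}[A] + \sum_{B \in \Delta}[B]^\perp$, the empty sum
being $\{0\}$. A sequent is {\em valid} if $[s] \subseteq \cC$, and a
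hypersequent is valid if one of its components is.

We use the following standard facts \cite{Girard87}. The axiom, the cut and
the logical rules, without rewriting, preserve the validity of sequents. We
have $(U^{\perp\perp}+V^{\perp\perp})^{\perp\perp} = (U+V)^{\perp\perp}$.
The sequent $\vdash A$ is valid if and only if $0 \in [A]$, and
$0 \in [A \Ra B]$ if and only if $[A] \subseteq [B]$.

\begin{proposition}
\label{sound}
If $\cC$ is closed, every hypersequent provable modulo the empty rewrite
system is valid.
\end{proposition}

\begin{proof}
By induction on the proof. External weakening is immediate, and for the
other rules we may assume that the side hypersequent is not valid.
Weakening is sound because $\cC$ is upward closed. Consider a rule of $\cS$
whose conclusion is not valid. As the blocks are disjoint, we can choose
$u^i \in [s_i]$ such that $\sum_{i \in K_j} u^i \notin \cC$ for every $j$.
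Then $\sum_i a_i u^i \notin \cC$ for some $a \in \cA$. This vector belongs
to $[a \cdot \vec s]$, so the premise $a$ is not valid. \qed
\end{proof}

We now bring an arbitrary non trivial rule to a standard form. Let
$$J_n = \{u \in \N^n \mid u_i \geq 2 \mbox{ for some } i\}
\qquad L_n = \{u \in \N^n \mid |u| \geq n+1\} .$$
Both sets are upward closed, $L_n \subseteq J_n$, and $J_n \setminus L_n$ is
finite.

\begin{proposition}
\label{grid}
If $\cS$ contains a non trivial rule, then $J_n$ is sufficient for some
$n \geq 1$.
\end{proposition}

\begin{proof}
Index the coordinates of $\N^n$ by the tuples of
$K_1 \times \dots \times K_k$. For $i \in K_j$, let $u^i$ be the
characteristic vector of the set of tuples whose $j$-th entry is $i$. Then
$\sum_{i \in K_j} u^i = \one$ for every $j$.

Let $a \in \cA$. The rule being non trivial, either some $a_i$ is at least
$2$, or $a_i$ and $a_{i'}$ are non zero for two indices in different blocks.
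In the second case some tuple contains both $i$ and $i'$. In both cases
$\sum_i a_i u^i \in J_n$. Hence a closed set including $J_n$ contains
$\one$. \qed
\end{proof}

\begin{proposition}
\label{critical}
If $J_n$ is sufficient and $L_n$ is not, there are an upward closed set
$I$, with $L_n \subseteq I \subseteq J_n$, and a vector $b \in J_n$ such that
\begin{enumerate}
\item $I \cup \{b\}$ is sufficient and $I$ is not,
\item $b+v \in I$ for every $v \neq 0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Remove from $J_n$ the elements $u$ of $J_n \setminus L_n$, one at a time,
in non decreasing order of $|u|$. All the sets obtained are upward closed.
Let $b$ be the first element whose removal leaves a set $I$ that is not
sufficient. For $v \neq 0$, the vector $b+v$ is in $J_n$ and has not been
removed, since $|b+v| > |b|$. \qed
\end{proof}

The vector $b$ is the premise that we shall close by circular reasoning.
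Condition (2) will make the hypothesis needed for this true in a
countermodel.

\section{Cut elimination in the calculus with weakening}

We first recall how to obtain a fixed point with a terminating rule. The
device is that of Dowek and Werner \cite{DW00}. We only check that it needs
no structural rule.

\begin{proposition}
\label{fixpoint}
Let $T(P)$ be built with connectors from proposition symbols, among which
$P$. Let $\eps$ be a new binary predicate symbol and $c$ a new constant.
Consider either of the one rule systems
\begin{itemize}
\item $P \ra T(Q)$, where $Q = P$,
\item $c \eps c \ra T(Q)$, where
$Q = \exists y\,(\forall z\,(y \eps z \Ra c \eps z) \otimes y \eps c)$.
\end{itemize}
Both are confluent and the second is terminating. Modulo each of them,
$Q \vdash T(Q)$ and $T(Q) \vdash Q$ have proofs that use neither weakening
nor $\cS$, and have one proposition on the right of every sequent.
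\end{proposition}

\begin{proof}
Distinct redexes are disjoint atoms, so their reductions commute, and this
gives confluence. In the second system, the atom $c \eps c$ does not occur
in $T(Q)$, so each step removes one of its occurrences.

For the first system, both sequents are axioms. For the second,
$c \eps c \vdash Q$ is proved by taking $c$ for $y$. To prove
$Q \vdash c \eps c$, we take $c$ for $z$ and are left with
$y \eps c \Ra c \eps c,\ y \eps c \vdash c \eps c$. It remains to cut with
the axioms $T(Q) \vdash c \eps c$ and $c \eps c \vdash T(Q)$. \qed
\end{proof}

When $T(P)$ is $P^k \Ra F$, with $k \geq 1$ and $P$ not occurring in $F$,
we call these two systems the {\em Curry systems} for $(k,F)$. Modulo each
of them:
\begin{itemize}
\item[(C1)] $Q^{k+1} \vdash F$ is provable;
\item[(C2)] if $Q^k \vdash F$ is provable, so is $\vdash F$.
\end{itemize}
For (C1), turn one copy of $Q$ into $Q^k \Ra F$ and apply it to the others.
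For (C2), derive successively $\vdash T(Q)$, $\vdash Q$, $\vdash Q^k$ and
$\vdash F$.

\begin{example}
Let $\cS$ consist of the midpoint rule. Let $G = X^2 \Ra (X \otimes Y)$ and
$$F = \neg(\neg (Y^2) \otimes G \otimes X \otimes Y) .$$
Modulo the rule $P \ra (P \Ra F)$, consider the inference
$$\frac{\neg (Y^2),\ P,G,X,\ P,G,X \vdash \qquad\quad \neg (Y^2),\ Y,\ Y \vdash}
       {\neg (Y^2),\ P,G,X,\ Y \vdash}$$
The right premise is provable. In the left one, a copy of $G$ turns $X,X$
into $X,Y$, and $P,P$ gives $F$, which contradicts what remains. Hence
$P \vdash F$ is provable and, by (C2), so is $\vdash F$.

Now let $\cC$ be the complement of $\{(0,0),(1,0),(0,1),(2,0),(1,1)\}$ in
$\N^2$. The sets $\{u\}^\perp$ form a chain. Hence $\cC$ is closed for the
communication rule, and for the midpoint rule, which is an instance of it.
Take $[X] = \{(1,0)\}^{\perp\perp}$ and $[Y] = \{(0,1)\}^{\perp\perp}$. The
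value of $\neg(Y^2)$ contains $0$ because $(0,2) \in \cC$. That of $G$
contains $0$ because $\{(2,0)\}^\perp = \{(1,1)\}^\perp$. As
$(1,1) \notin \cC$, the sequent $\vdash F$ is not valid. So $F$ is not
provable without the rewrite rule, even in IMTL.
\end{example}

Call a rewrite system {\em conservative} if, for every irreducible and
quantifier free proposition $F$ such that $\vdash F$ is provable modulo
this system, $\vdash F$ is provable modulo the empty system.

\begin{proposition}
\label{conservative}
If cut is redundant modulo a rewrite system, this system is conservative.
\end{proposition}

\begin{proof}
Read a cut free proof of $\vdash F$ from the root. Each of its propositions
is a subproposition of $F$, hence irreducible, so no rewrite step occurs.
\qed
\end{proof}

\begin{proposition}[Main proposition]
\label{main}
For a set $\cS$ of structural rules added to the calculus of Figure
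\ref{rules}, the following are equivalent.
\begin{enumerate}
\item Every rule of $\cS$ is trivial.
\item Cut is redundant modulo every confluent rewrite system.
\item Cut is redundant modulo every confluent and terminating system of one
rule.
\item Every confluent and terminating system of one rule is conservative.
\end{enumerate}
If they fail, there are $k \geq 1$ and a proposition $F$, built from
proposition symbols with $\otimes$, $\Ra$ and $\bot$, such that $\vdash F$
is provable modulo each Curry system for $(k,F)$, but not modulo the empty
system.
\end{proposition}

\begin{proof}
Corollary \ref{grishin} shows that (1) implies (2). Clearly (2) implies (3),
and (3) implies (4) by Proposition \ref{conservative}. We assume that (1)
fails and prove the last assertion, which refutes (4). By Proposition
\ref{grid}, some $J_n$ is sufficient.

\medskip\noindent
{\em First case: $L_n$ is sufficient.} This is the situation of Moh's
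paradox \cite{Moh}. Take $k=n$, $F = \bot$, and let each $s_i$ be the
sequent $Q \vdash$. By (C1) and weakening, $u \cdot \vec s$ is provable for
all $u \in L_n$. By Proposition \ref{sufficient}, $Q^n \vdash$ is provable,
and by weakening and (C2) so is $\vdash \bot$. This sequent is not provable
modulo the empty system, since it is not valid for the closed set
$\emptyset$.

\medskip\noindent
{\em Second case: $L_n$ is not sufficient.} Take $I$ and $b$ as in
Proposition \ref{critical} and number the coordinates so that $b_1 \geq 2$.
Let $\cB$ be the finite set of those $a \in I$ with $|a| \leq n+1$. As $I$
includes $L_n$, each element of $I$ is above an element of $\cB$.

Take proposition symbols $X_1,\dots,X_n$ and, for $u \neq 0$, let $X^u$ be
the $\otimes$-product of $u_i$ copies of $X_i$ for each $i$. We take $k=1$
and
$$W = (X^b \Ra X^{\one}) \otimes \bigotimes_{a \in \cB} \neg X^a
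\qquad\qquad F = \neg(W^{2n-1} \otimes X^{\one}) .$$

Let us prove $\vdash F$ modulo a Curry system. Put
$$s_1 = (Q, W^n, X_1 \vdash) \qquad\mbox{and}\qquad
s_i = (W, X_i \vdash) \quad\mbox{for } 2 \leq i \leq n .$$
\begin{itemize}
\item Let $u \in I$, and let $a \in \cB$ be below $u$. Since $u \neq 0$, the
hypotheses of $u \cdot \vec s$ contain a copy of $W$. They also contain the
factors of $X^a$. As $W \vdash \neg X^a$ is provable, so is $u \cdot \vec s$.

\item Since $b_1 \geq 2$, the hypotheses of $b \cdot \vec s$ contain two
copies of $Q$, $2n$ copies of $W$ and the factors of $X^b$. The three
sequents
$$Q,Q \vdash F \qquad\quad W, X^b \vdash X^{\one} \qquad\quad
F, W^{2n-1}, X^{\one} \vdash$$
are provable, the first by (C1). Cuts and a weakening give $b \cdot \vec s$.
\end{itemize}
As $I \cup \{b\}$ is sufficient, Proposition \ref{sufficient} yields a proof
of $\one \cdot \vec s$, that is, of $Q, W^{2n-1}, X^{\one} \vdash$. Hence
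$Q \vdash F$ is provable and, by (C2), so is $\vdash F$.

Let us now refute $F$. As $I$ is not sufficient, there is a closed set
$\cC \supseteq I$ with $\one \notin \cC$. Put
$[X_i] = \{\one_{\{i\}}\}^{\perp\perp}$, so that
$[X^u] = \{u\}^{\perp\perp}$. For $a \in \cB$ we have $a \in \cC$, hence
$0 \in [\neg X^a]$. Next, if $\one + v \in \cC$, then $v \neq 0$, and so
$b+v \in I \subseteq \cC$. This means that
$\{\one\}^\perp \subseteq \{b\}^\perp$. Hence
$[X^b] \subseteq [X^{\one}]$ and $0 \in [X^b \Ra X^{\one}]$.

It follows that $0 \in [W]$ and that $\one \in [W^{2n-1} \otimes X^{\one}]$.
Since $\one \notin \cC = [\bot]$, we get $0 \notin [F]$. By Proposition
\ref{sound}, $\vdash F$ is not provable modulo the empty system. \qed
\end{proof}

The counterexample depends on $\cS$, but a single theory contains all of
them. Naive set theory has a predicate symbol $\in$ and, for each
proposition $A$ of the language $\{\in\}$ with free variables among
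$z,\vec y$, a function symbol $f$ with the rule $z \in f(\vec y) \ra A$.
This system is confluent, as redexes are disjoint and no atom matches two
rules.

\begin{corollary}[Converse of Grishin's theorem]
Cut is redundant modulo naive set theory if and only if every rule of $\cS$
is trivial.
\end{corollary}

\begin{proof}
One direction is Corollary \ref{grishin}. For the other, take $k$ and $F$
from Proposition \ref{main} and replace each $X_i$ by the irreducible atom
$y_i \in y_i$. Let $f$ be the symbol associated with $(z \in z)^k \Ra F$. The
proposition $Q = (f(\vec y) \in f(\vec y))$ rewrites to $Q^k \Ra F$, so (C1)
and (C2) hold and the argument above proves $\vdash F$. A cut free proof
would contain only subpropositions of $F$. Renaming its atoms back to
$X_i$, we would obtain a proof modulo the empty system. \qed
\end{proof}

\begin{remark}
For sequent rules there are exactly three situations. If all rules are
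trivial, confluence implies cut elimination. If all are fair and one is not
trivial, it implies the three properties of Proposition \ref{fair}, but
neither cut elimination nor conservativity. If one rule $\cA$ is not fair,
it does not imply consistency.

To see the last point, separate the convex hull of $\cA$ from
$\{x \in \mathbb{R}^m \mid x \leq \one\}$. We get $z \geq 0$ with
$\sum_i a_i z_i > \sum_i z_i$ for all $a \in \cA$, and we may take $z$
integral. Let $k = |z|$ and let $s_i$ consist of $z_i$ hypotheses $Q$. Modulo
a Curry system for $(k,\bot)$, every premise is provable by (C1). Then (C2)
proves $\vdash \bot$, hence the empty sequent.
\end{remark}

\section{Cut elimination in the intuitionistic calculus without weakening}

With weakening, a sequent rule that has one non duplicating premise is
trivial. Without it, such rules give new logics, and the answer to our
question becomes a criterion.

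In this section we drop weakening, $\bot$ and hypersequents, and every
sequent has exactly one proposition on the right. A structural rule is a
finite non empty set $\cA \subseteq \N^m$, with $m \geq 1$, and its
instances are
$$\frac{\Gamma, a \cdot \vec\Sigma \vdash D \qquad (a \in \cA)}
       {\Gamma, \Sigma_1,\dots,\Sigma_m \vdash D}$$
where the $\Sigma_i$ are multisets of propositions. We write
$\cA_0 = \cA \cap \{0,1\}^m$ for its set of non duplicating premises.

Call $U \subseteq \N^n$ {\em stable} if, for every rule of $\cS$ and all
vectors $g,u^1,\dots,u^m$, we have $g + \sum_i u^i \in U$ as soon as
$g + \sum_i a_i u^i \in U$ for all $a \in \cA$. Let $\overline U$ be the
least stable set including $U$. The sets $\emptyset$ and
$\N^n \setminus \{0\}$ are stable, and $\one \in \overline{\cA}$ for every
$\cA \in \cS$. The definition gives at once:
\begin{itemize}
\item[$(*)$] the set of $u$ such that $\Gamma, u \cdot \vec\Sigma \vdash D$
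has a proof is stable, and so is the set of $u$ such that it has a cut free
proof.
\end{itemize}
Thus $\one \in \overline U$ says that the rule with premises $U$ is derivable
from $\cS$.

The stable sets form an intuitionistic phase model, as in \cite{Terui07}.
Predicate symbols receive stable values, terms and quantifiers are ignored,
and
$$[\unit] = \overline{\{0\}} \qquad [A \otimes B] = \overline{[A]+[B]} \qquad
[A \Ra B] = \{u \mid u+[A] \subseteq [B]\}$$
$$[A \wedge B] = [A] \cap [B] \qquad [A \vee B] = \overline{[A] \cup [B]} .$$
Indeed, because of the vector $g$, the set $\{u \mid u+U \subseteq V\}$ is
stable whenever $V$ is, and so
$\overline U + \overline V \subseteq \overline{U+V}$. If $\Gamma \vdash D$ is
provable modulo the empty system, then
$\sum_{A \in \Gamma}[A] \subseteq [D]$. For the rules of $\cS$ this is the
stability of $[D]$, and for the others it is the usual soundness of phase
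semantics.

\begin{proposition}
\label{linear}
In the intuitionistic calculus without weakening, cut is redundant modulo
every confluent rewrite system if and only if $\one \in \overline{\cA_0}$ for
every $\cA \in \cS$. If this condition fails, some confluent and terminating
system of one rule is not conservative.
\end{proposition}

\begin{proof}
Assume the condition. Each $\cA_0$ is then non empty. By deleting premises,
a proof with the rules $\cA$ becomes a proof with the rules $\cA_0$. These
are restrictions of the sequent rules $\{1\} \times \cA_0$, for which every
distribution is fair. So the weight of such an inference exceeds that of
each premise by at least $1$. The transformations of Propositions
\ref{conversion} and \ref{head} introduce no weakening and keep one
proposition on the right. As in Corollary \ref{grishin}, we obtain a cut free
proof with the rules $\cA_0$. By $(*)$, each of these rules preserves cut
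free provability with $\cS$.

Conversely, let $\cA \subseteq \N^n$ be a rule of $\cS$ with
$\one \notin \overline{\cA_0}$. Proposition \ref{conservative} still holds,
so it is enough to prove the last assertion. Let $\Omega$ be the stable set
$\overline{\{0\}} \setminus \{0\}$. We look for a finite set $\cB$ and a
vector $b \in J_n$ such that
$$\one \in \overline{\cB \cup \{b\}} \qquad\mbox{and}\qquad
\one \notin \overline{\cB \cup (b+\Omega)} . \eqno{(**)}$$
\begin{itemize}
\item Suppose that each index of each rule has a non zero coefficient in
some premise. Then $\{0\}$ is stable and $\Omega$ is empty. Add to $\cA_0$
the other elements of $\cA$, one at a time. Let $b$ be the one that brings
$\one$ into the closure, and $\cB$ the set reached just before.

\item Otherwise, weakening on the left is an instance of a rule, and stable
sets are upward closed. Hence $\cA_0$ is empty and $\one \in \overline{J_n}$.
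If $\one \in \overline{L_n}$, take a proposition symbol $Z$. By (C1), $(*)$
and (C2), the terminating Curry system for $(n,Z)$ proves $\vdash Z$. This
sequent is refuted by $[Z] = \emptyset$, and we are done. If
$\one \notin \overline{L_n}$, the removal process of Proposition
\ref{critical} gives an upward closed set $I \supseteq L_n$ and $b \in J_n$
with $\one \in \overline{I \cup \{b\}}$, $\one \notin \overline I$ and
$b + \Omega \subseteq I$. We take $\cB = \{a \in I \mid |a| \leq n+1\}$, for
which $\overline{\cB} = \overline I$.
\end{itemize}

Given $(**)$, number the coordinates so that $b_1 \geq 2$. Let $X^0 = \unit$,
let $Z$ be a new proposition symbol, and let $E$ be the disjunction of
$X^b \otimes Z$ and of the propositions $X^a$ for $a \in \cB$. Put
$$D = \unit \wedge (X^{\one} \Ra E) \qquad G = \unit \wedge (D \Ra Z)
\qquad F = G^2 \Ra Z .$$
Take $[X_i] = \overline{\{\one_{\{i\}}\}}$ and $[Z] = \Omega$. Then
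$[E] = \overline{\cB \cup (b+\Omega)}$ omits $\one$, so $0 \notin [D]$. Hence
$[D] \subseteq \overline{\{0\}} \setminus \{0\} = [Z]$ and $0 \in [G]$. As
$0 \notin [Z]$, we have $0 \notin [F]$, and $\vdash F$ is not provable modulo
the empty system.

Now use the terminating system of Proposition \ref{fixpoint} with
$T(P) = \unit \wedge (P \Ra F)$. Since $Q \vdash \unit$ and $G \vdash \unit$
are provable, copies of $Q$ and $G$ can be added to the hypotheses of any
provable sequent. Moreover $Q,Q \vdash F$ is provable, hence so is
$Q,Q,G,G \vdash Z$.

Let $\Sigma_1 = Q,G,X_1$ and $\Sigma_i = X_i$ for $i \geq 2$. For $a \in \cB$
we can prove $a \cdot \vec\Sigma \vdash X^a$. As $b_1 \geq 2$, we can also
prove $b \cdot \vec\Sigma \vdash X^b \otimes Z$. So
$u \cdot \vec\Sigma \vdash E$ is provable for all $u \in \cB \cup \{b\}$ and,
by $(*)$ and $(**)$, so is $Q,G,X^{\one} \vdash E$. From it we obtain in turn
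$$Q,G \vdash D \qquad Q,G,G \vdash Z \qquad Q \vdash F \qquad
\vdash T(Q) \qquad \vdash Q$$
and finally $\vdash F$. \qed
\end{proof}

\begin{example}
The mingle rule $\{(1,0),(0,1)\}$, which is the analytic form of
$A^2 \vdash A$, satisfies the condition. The analytic form of
$A^3 \vdash A^2$ is the rule $\cA = \{a \in \N^3 \mid |a| = 2\}$. When
$\cS = \{\cA\}$, every subset of $\{0,1\}^3$ is stable, because
$g + 2u^i \in \{0,1\}^3$ forces $u^i = 0$. Hence
$\one \notin \overline{\cA_0}$. So confluence implies cut elimination in the
logic of $A^2 \vdash A$, but not in the weaker logic of $A^3 \vdash A^2$,
although both principles follow from weakening.
\end{example}

\section*{Conclusion}

In the two families of calculi that we have considered, confluence implies
cut elimination for all rewrite systems exactly when the structural rules
can be presented without duplication. With weakening, this leaves a single
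logic.

When the implication fails, it fails for one terminating rewrite rule, and
this rule proves a proposition that the logic does not. So the failure
cannot be repaired by another cut free calculus for the same logic, as long
as this calculus has the subformula property for irreducible quantifier free
propositions.

We have not treated the classical calculus without weakening, where a
structural rule may also duplicate the proposition to be proved.

\begin{thebibliography}{99}

\bibitem{BK} G.~Burel and C.~Kirchner. Regaining cut admissibility in
deduction modulo using abstract completion. {\em Information and
Computation} 208, 2010.

\bibitem{CGT} A.~Ciabattoni, N.~Galatos and K.~Terui. From axioms to analytic
rules in nonclassical logics. {\em LICS}, 2008.

\bibitem{CST} A.~Ciabattoni, L.~Stra{\ss}burger and K.~Terui. Expanding the
realm of systematic proof theory. {\em CSL}, 2009.

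\bibitem{Curry} H.B.~Curry. The inconsistency of certain formal logics.
{\em Journal of Symbolic Logic} 7, 1942.

\bibitem{Dowek} G.~Dowek. Confluence as a cut elimination property.
{\em RTA}, LNCS 2706, 2003. arXiv:2305.13790.

\bibitem{DW00} G.~Dowek and B.~Werner. An inconsistent theory modulo defined
by a confluent and terminating rewrite system. Manuscript, 2000.

\bibitem{DW03} G.~Dowek and B.~Werner. Proof normalization modulo.
{\em Journal of Symbolic Logic} 68, 2003.

\bibitem{Girard87} J.-Y.~Girard. Linear logic. {\em Theoretical Computer
Science} 50, 1987.

\bibitem{Girard92} J.-Y.~Girard. A fixpoint theorem in linear logic. Message
to the Linear Logic mailing list, 1992.

\bibitem{Grishin} V.N.~Grishin. Predicate and set-theoretic calculi based on
logic without contractions. {\em Mathematics of the USSR Izvestiya} 18, 1982.

\bibitem{MOG} G.~Metcalfe, N.~Olivetti and D.~Gabbay. {\em Proof Theory for
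Fuzzy Logics}. Springer, 2009.

\bibitem{Moh} Moh Shaw-Kwei. Logical paradoxes for many-valued systems.
{\em Journal of Symbolic Logic} 19, 1954.

\bibitem{SH} P.~Schroeder-Heister. Cut-elimination in logics with
definitional reflection. {\em Nonclassical Logics and Information
Processing}, LNCS 619, 1992.

\bibitem{Terui07} K.~Terui. Which structural rules admit cut elimination? An
algebraic criterion. {\em Journal of Symbolic Logic} 72, 2007.

\bibitem{Terui26} K.~Terui. On the consistency of naive set theories over
substructural and fuzzy logics. {\em FSCD}, LIPIcs 378, article 30, 2026.

\bibitem{Prelin} Prelinearity and Russell's paradox: the inconsistency of
Cantor--{\L}ukasiewicz set theory. Preprint, arXiv:2612.36986, 2026.

\end{thebibliography}
\end{document}
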